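\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\rmax}{r_{\max}}

\title{Limits of Strategy-Proof Occupancy-Stable Matching\\ for Hospital Residents with Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hospital Residents problem with sizes (HRS), an occupancy-stable matching always exists. Balasundaram, Krishnashree, Limaye and Nasre find one by running the Gale--Shapley algorithm on one size at a time, largest first, and prove that it is within a factor $2+\rmax<3$ of the maximum size. We show that this guarantee is essentially the best possible among strategy-proof occupancy-stable mechanisms, for a strong reason: such mechanisms have almost no choice of output.

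Take any instance with $k$ distinct sizes. Add $k^2-1$ suitable agents who compete with nobody, hospitals to hold them, and some hospitals that nobody lists. We prove that on the resulting instance every strategy-proof occupancy-stable mechanism, even a randomised one with unbounded running time, outputs the largest-first matching with probability one.

We then determine the exact best approximation guarantee of such mechanisms for every finite set of at least two sizes, and characterise when it equals $2+\rmax$. It is $2$ precisely when each size divides the next larger one, and it is $3-\frac{2}{t+1}$ for the two sizes $t$ and $t+1$. For $t\ge2$, the latter lower bound already holds in a market with three agents and three hospitals.
\end{abstract}

\section{Introduction}

In the Hospital Residents (HR) problem, agents rank hospitals, hospitals rank agents, and each hospital has a capacity. The agent-proposing algorithm of Gale and Shapley~\cite{GS} owes its practical success to two properties. Its output is stable, and it is strategy-proof: no agent gains by submitting a false preference list~\cite{DF,Roth}.

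When the agents are families to be resettled or siblings to be placed in day care, one agent may need several positions. This gives the problem with sizes (HRS). Here a stable matching need not exist, and deciding whether one does is NP-hard~\cite{MM}. McDermid and Manlove~\cite{MM} suggested a weaker requirement, under which a hospital never takes part in a deviation that lowers its occupancy. Balasundaram, Krishnashree, Limaye and Nasre~\cite{BKLN} call it occupancy-stability. They show that it is achieved by treating the size classes one after another, starting with the largest. We call their procedure the \emph{largest-first algorithm}. They also prove that it approximates the maximum size of an occupancy-stable matching within a factor $2+\rmax$, where $\rmax<1$ depends on the sizes.

There are good reasons to look for a better algorithm. The largest-first algorithm can lose almost two thirds of the attainable occupancy, and it never consults a hospital's preference between agents of different sizes. There also seems to be much room for one. For example, consider a single hospital whose applicants have distinct sizes. If it prefers smaller applicants, then \emph{every} maximal feasible set of applicants is occupancy-stable.

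The largest-first algorithm is, however, strategy-proof. We show that an algorithm which keeps this property can use none of that room, provided that the instance contains a few suitable bystanders. This yields tight approximation lower bounds that need no complexity assumption.

\subsection{Notation and problem definition}

A \emph{market} consists of finitely many agents and hospitals. Agent $a$ has a positive integer size $s(a)$. Hospital $h$ has a positive integer capacity $q(h)$ and a strict ranking $\succ_h$ of the agents. These data are public. A \emph{profile} $P$ gives each agent $a$ a strictly ordered list of some of the hospitals. We write $\succ_a$ for this order and place $\bot$, which stands for being unmatched, after all listed hospitals. A market and a profile form an HRS \emph{instance}, whose edges are the pairs $(a,h)$ such that $a$ lists $h$. Every instance in the sense of~\cite{BKLN} arises in this way, by completing the hospitals' lists arbitrarily.

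For a set $X$ of agents, or a multiset $X$ of sizes, $s(X)$ denotes the total size. A \emph{matching} $M$ gives each agent $a$ a listed hospital or $\bot$, denoted $M(a)$, so that the set $M(h)$ of agents at any hospital $h$ satisfies $s(M(h))\le q(h)$. Its \emph{size} $s(M)$ is the total size of the matched agents.

\begin{definition}[Occupancy-stable matching~\cite{MM,BKLN}]
An edge $(a,h)$ with $h\succ_a M(a)$ is an \emph{occupancy-blocking pair} for $M$ if there is a possibly empty set $X\subseteq M(h)$ of agents that $h$ ranks below $a$ such that
\[
s(X)\le s(a)\qquad\text{and}\qquad s(M(h))-s(X)+s(a)\le q(h).
\]
A matching with no such pair is \emph{occupancy-stable}.
\end{definition}

In proofs we shorten this to ``$(a,h)$ blocks with $X$''. Omitting the condition $s(X)\le s(a)$ gives the stronger notion of a \emph{stable} matching.

A \emph{mechanism} for a market maps each profile $P$ to a random matching $M$ of the corresponding instance. We write $\Pr_P$ for probabilities under this distribution, and call the matchings of positive probability the \emph{outcomes} at $P$. The mechanism is occupancy-stable if all its outcomes are.

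\begin{definition}[Strategy-proof mechanism]
A mechanism is \emph{$\varepsilon$-strategy-proof} if, whenever $P$ and $P'$ differ only in the list of an agent $a$ and $U$ is the set of hospitals in a prefix of $a$'s list in $P$,
\begin{equation}\label{eq:sp}
\Pr\nolimits_{P}[M(a)\in U]\ \ge\ \Pr\nolimits_{P'}[M(a)\in U]-\varepsilon .
\end{equation}
It is \emph{strategy-proof} if this holds with $\varepsilon=0$.
\end{definition}

This is the usual definition by stochastic dominance: truthful reporting maximises expected utility for every utility function consistent with the list. It covers deterministic strategy-proof mechanisms and all lotteries over them. Applying~\eqref{eq:sp} in both directions, we see that a strategy-proof mechanism satisfies
\begin{equation}\label{eq:prefix}
\Pr\nolimits_{P}[M(a)\in U]=\Pr\nolimits_{P'}[M(a)\in U]
\quad\text{if $U$ is a prefix of both of $a$'s lists.}
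\end{equation}

Fix a set of sizes $S=\{s_1>s_2>\dots>s_k\}$. A \emph{rule} for $S$ chooses a mechanism for each market whose sizes lie in $S$. It is strategy-proof or occupancy-stable if all these mechanisms are. It has \emph{guarantee} $\alpha$ if, on every instance, the maximum size of an occupancy-stable matching is at most $\alpha\cdot\mathbb{E}[s(M)]$. We place no restriction on running time. We denote the output of the largest-first algorithm at $P$ by $L_P$. The guarantee proved for it in~\cite{BKLN} is $2+\rmax$, where
\[
\rmax=\max_{2\le j\le k}\frac{s_j-1}{s_{j-1}} .
\]

\subsection{Our results}

\noindent\textbf{Uniqueness.}
In Section~\ref{sec:padding} we \emph{pad} a market $G$ to a market $G^+$ by adding some hospitals and $k^2-1$ agents, called \emph{bystanders}. A profile $P$ of $G$ extends to a profile $P^+$ of $G^+$. In it the original agents keep their lists, and each bystander lists one new hospital, which has room for everyone who lists it. Thus the padding is disconnected from the original instance and contains no competition. With two sizes there are three bystanders, however large $G$ is.

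\begin{theorem}\label{thm:unique}
Let $G$ be a market with sizes in $S$. For every profile $P$ of $G$, every strategy-proof occupancy-stable mechanism for the padded market $G^+$ outputs $L_{P^+}$ at $P^+$ with probability one. In particular, it assigns the original agents according to $L_P$.
\end{theorem}

The bystanders cannot simply be omitted; see the discussion at the end. Call a rule \emph{separable} if, whenever an instance splits into two parts with no edge between them, the output on each part is distributed as if that part were the whole instance. The largest-first algorithm is separable, and padding does not affect a separable rule. Hence we obtain a characterisation.

\begin{corollary}\label{cor:separable}
The largest-first algorithm is the only separable, strategy-proof and occupancy-stable rule for $S$, even among randomised rules.
\end{corollary}

None of the remaining results assumes separability.

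\medskip
\noindent\textbf{Approximation.}
A \emph{minimal cover} of a size $c\in S$ is a multiset $T$ of sizes from $S$, all smaller than $c$, such that $s(T)\ge c>s(T)-\min T$. For $k\ge2$ let
\[
\rho(S)=1+\max\Bigl\{\frac{s(T)}{c}\ :\ c\in S,\ T\text{ is a minimal cover of }c\Bigr\}.
\]

\begin{theorem}\label{thm:ratio}
Let $k\ge2$. The largest-first algorithm has guarantee $\rho(S)$. No strategy-proof occupancy-stable rule for $S$, deterministic or randomised, has a smaller guarantee.
\end{theorem}

We always have $2\le\rho(S)\le2+\rmax$, and Proposition~\ref{prop:values} determines the cases of equality. Table~\ref{tab:values} gives examples. In particular, the factor $2$ obtained in~\cite{BKLN} for sizes $\{1,c\}$ is optimal among strategy-proof rules, and no constant below $3$ can be guaranteed by such rules for all pairs of sizes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
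\begin{tabular}{lcc}
\toprule
Sizes $S$ & Upper bound $2+\rmax$ of~\cite{BKLN} & Exact value $\rho(S)$\\
\midrule
$\{1,c\}$ & $2$ & $2$\\
$\{t,t+1\}$ & $3-2/(t+1)$ & $3-2/(t+1)$\\
$\{1,2,\dots,c\}$ & $3-2/c$ & $3-2/c$\\
$\{3,5\}$ & $12/5$ & $11/5$\\
$\{1,2,4,\dots,2^d\}$ & $5/2-2^{-d}$ & $2$\\
\bottomrule
\end{tabular}
\caption{The best guarantee of a strategy-proof occupancy-stable rule.}
\label{tab:values}
\end{table}

Unless the sizes form a divisibility chain, the lower bound needs no bystanders and survives approximate strategy-proofness.

\begin{theorem}\label{thm:small}
Suppose that $s_j$ does not divide $s_{j-1}$ for some $j\ge2$. There is a market with sizes in $S$ and three hospitals, all ranking the agents in the same order of non-increasing size, in which no $\varepsilon$-strategy-proof occupancy-stable mechanism has a guarantee below
\[
\frac{\rho(S)}{1+2\varepsilon(\rho(S)-1)} .
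\]
For $S=\{t,t+1\}$ with $t\ge2$, the market has three agents.
\end{theorem}

\noindent\textbf{Other improvements.}
An instance has a \emph{master list} on one side if the lists of the other side, restricted to its edges, are consistent with a common order. With a master list on agents a stable matching exists, and~\cite{BKLN} computes it by processing the agents in that order instead of by size. One might hope to combine the two algorithms. One might also hope to remove the advantage that an agent gets from being large. Theorem~\ref{thm:unique} excludes both.

\begin{corollary}\label{cor:other}
Let $k\ge2$, and consider any strategy-proof occupancy-stable rule for $S$.
\begin{enumerate}
\item[(i)] On some instance with master lists on both sides, none of its outcomes is stable.
\item[(ii)] On some instance, an agent is unmatched with probability one but would be matched with probability one if it declared a larger size.
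\end{enumerate}
\end{corollary}

\subsection{Related work}

The closest work is that of Balasundaram et al.~\cite{BKLN}. Besides the guarantee $2+\rmax$, they prove that maximising size is NP-hard, and give an instance with sizes $\{2,3\}$ on which their analysis is tight. Our instance in Fig.~\ref{fig:tight} generalises theirs, and Lemma~\ref{lem:compare} extends their observation about agents of the largest size. Rodr\'iguez and Manlove~\cite{RM} independently proved existence and NP-hardness in a course allocation model, where the notion is called pair-size stability. Hu and Plaxton~\cite{HP} show that its coalitional strengthening may be unattainable and is NP-hard to attain. Delacr\'etaz~\cite{Del} studied the notion for sizes $1$ and $2$ under the name size-stability, and Aziz, Chen, Gaspers and Sun~\cite{ACGS} studied a similar notion for refugee allocation. As we recall them, these last two papers already run deferred acceptance on one class of agents at a time and consider its incentives. We claim no novelty for the strategy-proofness of the largest-first algorithm.

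For unit sizes, Alcalde and Barber\`a~\cite{AB} showed that the Gale--Shapley algorithm is the only stable mechanism that is strategy-proof for the agents. Hirata and Kasuya~\cite{HK} and Hatfield, Kominers and Westkamp~\cite{HKW} extended uniqueness to hospitals with general choice functions. Those theorems start from a fixed choice by each hospital from each set of applicants. Occupancy-stability prescribes no such choice, and a mechanism may let its selection at one hospital depend on the whole profile. We borrow two ideas from this literature. Lemma~\ref{lem:winner} is a truncation argument of the kind used in~\cite{APR,HK}. The misreport by agent $x$ in Lemma~\ref{lem:park} follows the pattern by which Hatfield and Milgrom~\cite{HM} turn a failure of the law of aggregate demand into a manipulation.

Hamada, Miyazaki and Yanagisawa~\cite{HMY} studied strategy-proof approximation for stable marriage with ties, and proved that the best deterministic ratio is $2$. There, every fixed way of breaking ties gives a strategy-proof stable mechanism. Theorem~\ref{thm:unique} shows that the freedom left by occupancy-stability is of a different kind. We know of no earlier uniqueness theorem or approximation lower bound for strategy-proof occupancy-stable mechanisms.

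\section{The largest-first algorithm}\label{sec:algorithm}

The algorithm of~\cite{BKLN} has rounds $j=1,\dots,k$. At the start of round $j$, let $q_j(h)$ be the capacity of $h$ left unused by the earlier rounds, and give $h$ exactly $\kappa_j(h)=\lfloor q_j(h)/s_j\rfloor$ seats. Run the agent-proposing Gale--Shapley algorithm on the agents of size $s_j$ with these seats, and make the resulting assignment final.

The output $L_P$ is occupancy-stable~\cite{BKLN}. We also use two classical facts about the agent-proposing algorithm for HR. Its output does not depend on the order of the proposals~\cite{GS}, and no agent obtains a hospital that it prefers by changing its own list~\cite{DF,Roth}.

\begin{proposition}\label{prop:basic}
The largest-first algorithm has the following properties.
\begin{enumerate}
\item[(a)] $L_P(a)$ does not depend on the lists of agents smaller than $a$.
\item[(b)] Deleting the hospitals after $L_P(a)$ from $a$'s list does not change $L_P$.
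\item[(c)] If $h\succ_a L_P(a)$, then the agents in $L_P(h)$ of size at least $s(a)$ have total size greater than $q(h)-s(a)$.
\item[(d)] The algorithm is strategy-proof.
\end{enumerate}
\end{proposition}

\begin{proof}
Smaller agents are treated in later rounds, which gives (a). Agent $a$ never proposes beyond $L_P(a)$, which gives (b). In (c), $h$ rejected $a$, so all its seats are filled at the end of $a$'s round and less than $s(a)$ of its capacity remains. For (d), the numbers of seats in $a$'s round do not depend on $a$'s list, so the classical result applies to that round.
\end{proof}

The next lemma says that an agent can do better than in $L_P$ only at the expense of a strictly larger agent.

\begin{lemma}\label{lem:compare}
Let $M$ be occupancy-stable at $P$, and suppose that $M(a)\succ_a L_P(a)$. Then some agent $b$ has $s(b)>s(a)$ and $L_P(b)\succ_b M(b)$.
\end{lemma}

\begin{proof}
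Let $b$ be a largest agent on which $M$ and $L_P$ differ, and let $s(b)=s_j$. It suffices to show that no agent of size $s_j$ prefers $M$ to $L_P$, since then $b$ prefers $L_P$ and $s(a)<s_j$.

Suppose otherwise, and run round $j$ one proposal at a time. Some agent $u$ is then rejected by $h=M(u)$. Consider the first such rejection. Just after it, $h$ holds $\kappa_j(h)$ agents, all of whom it prefers to $u$. Since $M$ agrees with $L_P$ on larger agents, $M(h)$ contains at most $\kappa_j(h)$ agents of size $s_j$, and $u$ is one of them. So $h$ holds an agent $v\notin M(h)$. This agent has been rejected by every hospital that it prefers to $h$, but not by $M(v)$. Therefore $h\succ_v M(v)$, and $(v,h)$ blocks $M$ with $\{u\}$, a contradiction.
\end{proof}

\subsection{Approximation guarantee}

We sharpen the analysis of~\cite{BKLN}. The bound holds against all matchings, whether occupancy-stable or not. Throughout this subsection $k\ge2$.

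\begin{lemma}\label{lem:upper}
Every matching $N$ at $P$ satisfies $s(N)\le\rho(S)\cdot s(L_P)$.
\end{lemma}

\begin{proof}
Write $L=L_P$ and $\gamma=\rho(S)-1\ge1$. Let $Y_h$ be the set of agents in $N(h)$ that $L$ leaves unmatched. Then $s(N)\le s(L)+\sum_h s(Y_h)$, so it suffices to prove $s(Y_h)\le\gamma\, s(L(h))$ for each $h$.

Let $b_1,\dots,b_r$ be the agents of $L(h)$ in order of non-increasing size. Take the agents of $Y_h$ in order of non-increasing size, and put each into the first of the blocks $T_1,\dots,T_r$ that is still open. Block $T_i$ starts empty and closes as soon as $s(T_i)\ge s(b_i)$.

We claim that each $u\in Y_h$ enters a block $T_i$ with $s(b_i)\ge s(u)$. These blocks form an initial segment. If none of them is open when $u$ is considered, then
\[
s(Y_h)\ \ge\ s(u)+\sum_{i:\,s(b_i)\ge s(u)}s(b_i)\ >\ q(h)
\]
by Proposition~\ref{prop:basic}(c). This contradicts $Y_h\subseteq N(h)$ and proves the claim.

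Now consider a block with $s(T_i)>s(b_i)$. By the claim it has at least two members. It was open before its last, and smallest, member arrived. Hence all its members are smaller than $b_i$, and their sizes form a minimal cover of $s(b_i)$. Thus $s(T_i)\le\gamma\,s(b_i)$. The same inequality is trivial for the other blocks, and we sum over $i$.
\end{proof}

\begin{proposition}\label{prop:values}
We have $2\le\rho(S)\le2+\rmax$. The first inequality is tight if and only if $s_j$ divides $s_{j-1}$ for every $j\ge2$. The second is tight if and only if $s_j$ divides $s_{j-1}-1$ for some index $j$ that attains $\rmax$.
\end{proposition}

\begin{proof}
For each $j\ge2$, the multiset $C_j$ of $\lceil s_{j-1}/s_j\rceil$ copies of $s_j$ is a minimal cover of $s_{j-1}$. So $\rho(S)\ge2$, strictly if $s_j$ does not divide $s_{j-1}$.

Let $T$ be any minimal cover of a size $c$, and let $s_j=\min T$. Then $c\le s(T)\le c+s_j-1$. If the sizes form a divisibility chain, both $c$ and $s(T)$ are multiples of $s_j$, so $s(T)=c$. This settles the first inequality. In general $c\ge s_{j-1}$, and hence
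\[
\frac{s(T)}{c}\ \le\ 1+\frac{s_j-1}{c}\ \le\ 1+\frac{s_j-1}{s_{j-1}}\ \le\ 1+\rmax .
\]
If $j$ attains $\rmax$ and $s_j$ divides $s_{j-1}-1$, then $C_j$ gives equality throughout. Conversely, suppose that equality holds throughout, so that $j$ attains $\rmax$. If $s_j=1$, the divisibility is trivial. Otherwise $c=s_{j-1}$, so every member of $T$ equals $s_j$, and $s_j$ divides $s(T)=s_{j-1}+s_j-1$.
\end{proof}

\section{Uniqueness under strategy-proofness}\label{sec:unique}

Strategy-proofness constrains only the assignment of the agent who changes its list. The mechanism may respond to that change by rearranging everyone else. We therefore work with events that occupancy-stability ties to the assignments of several agents at once, so that any of those agents can change its list without our losing track of the event.

\subsection{A large agent against a group}

Suppose that a hospital can take either its favourite agent or a group of smaller agents. If the group has the greater total size, occupancy-stability may permit both choices. Strategy-proofness does not.

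\begin{lemma}\label{lem:force}
Let $P$ be a profile in which hospital $h$ is listed exactly by an agent $b$ and the agents of a set $T$ not containing $b$. Suppose that:
\begin{itemize}
\item $b$ lists $h$ first, the agents of $T$ list only $h$, and $h$ prefers $b$ to all of $T$;
\item $s(b)\le q(h)<s(b)+s(u)$ for each $u\in T$, and $s(X)\le s(b)$ for each $X\subsetneq T$;
\item there are distinct $y,z\in T$ and a hospital $p$, listed by nobody, such that $y\succ_p z$ and $q(p)=s(y)\ge s(z)$.
\end{itemize}
Then every $\varepsilon$-strategy-proof occupancy-stable mechanism has $\Pr_P[M(b)\ne h]\le2\varepsilon$.
\end{lemma}

\begin{proof}
Obtain $P'$ from $P$ by changing $y$'s list to $h\succ p$. Obtain $P''$ from $P'$ by changing $z$'s list to $p\succ h$. At each of the three profiles, every outcome satisfies
\begin{equation}\label{eq:either}
M(h)=\{b\}\quad\text{or}\quad M(h)=T .
\end{equation}
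Indeed, no agent of $T$ fits next to $b$, and if $M(h)\subsetneq T$ then $(b,h)$ blocks with $M(h)$.

Consider an outcome at $P''$. If $M(h)=T$, then $p$ is empty and $(z,p)$ blocks. So $M(h)=\{b\}$. If $z$ is at $p$, then $y$ is unmatched and $(y,p)$ blocks with $\{z\}$. Thus $z$ is unmatched in every outcome at $P''$.

Apply~\eqref{eq:sp} to $z$, with true profile $P''$ and $U=\{p,h\}$. This gives $\Pr_{P'}[M(z)=h]\le\varepsilon$, and so $\Pr_{P'}[M(y)=h]\le\varepsilon$ by~\eqref{eq:either}. Next apply~\eqref{eq:sp} to $y$, with true profile $P'$ and $U=\{h\}$. This gives $\Pr_P[M(y)=h]\le2\varepsilon$. By~\eqref{eq:either}, that event is the same as $M(b)\ne h$.
\end{proof}

\subsection{The padded market}\label{sec:padding}

Let $G$ be a market with $n$ agents and sizes in $S$. We call its agents and hospitals \emph{original}. The market $G^+$ has the following additions.

\smallskip
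\noindent\textbf{Agents.} For each $t\in S\setminus\{s_1\}$ there is an agent $x_t$ of size $t$. For each pair $c>t$ in $S$ there are agents $y_{c,t}$ and $z_{c,t}$ of size $t$. These are the $(k-1)+k(k-1)=k^2-1$ bystanders.

\smallskip
\noindent\textbf{Hospitals.} For each pair $c>t$ in $S$ there is a hospital $g_{c,t}$ of capacity $c+t-1$. It can hold two agents of size $t$, or one of size $c$, but not one of each. For each $t\in S\setminus\{s_1\}$ there are $n+1$ \emph{spare} hospitals of capacity $t$.

\smallskip
\noindent\textbf{Rankings.} Each $g_{c,t}$ ranks the original agents above the bystanders. Each spare hospital ranks the $y$-agents first, then the $z$-agents, then the $x$-agents, and then the original agents. The original hospitals keep their order on the original agents. All remaining comparisons are fixed arbitrarily.

\begin{definition}[Normal profile]
A profile of $G^+$ is \emph{normal} if the following hold.
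\begin{itemize}
\item Each $y_{c,t}$ and $z_{c,t}$ lists only $g_{c,t}$. Each $x_t$ lists only one hospital, a spare of capacity $t$.
\item Each original agent $a$ is \emph{active} or \emph{parked}. An active agent lists only original hospitals. A parked agent lists a spare of capacity $s(a)$, followed only by original hospitals.
\item No spare hospital is listed by two agents.
\end{itemize}
\end{definition}

For a profile $P$ of $G$, we let $P^+$ be a normal profile in which the original agents submit their lists from $P$.

At a normal profile, the first choice of a bystander or parked agent has room for all the agents who list it. Such an agent therefore gets its first choice in every occupancy-stable matching.

Fix a strategy-proof occupancy-stable mechanism for $G^+$. Call a normal profile $P$ \emph{bad} if some outcome at $P$ differs from $L_P$. Call $a$ a \emph{winner} at a profile $P$ if $M(a)\succ_a L_P(a)$ for some outcome $M$. We will show that a minimal bad profile has a winner, and that this winner can be parked so that the profile stays bad. The bystanders are then free to be used again, which is why their number does not depend on $n$.

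\begin{lemma}\label{lem:winner}
Let $P$ have minimum total list length among the bad normal profiles with a given number of active agents. Then there is a winner at $P$.
\end{lemma}

\begin{proof}
Suppose not, and take an outcome $M\ne L_P$. Let $u$ be any agent on which they differ. Then $u$ is active and $L_P(u)\succ_u M(u)$. Let $U$ be the prefix of its list ending at $L_P(u)$, so that $\Pr_P[M(u)\in U]<1$.

Truncate $u$'s list to $U$. The largest-first matching is unchanged by Proposition~\ref{prop:basic}(b), and the probability that $u$ is assigned within $U$ is unchanged by~\eqref{eq:prefix}. The new profile is therefore normal and bad, with the same active agents. By minimality, $U$ was the whole list, and so $M(u)=\bot$.

It follows that $M$ is obtained from $L_P$ by unmatching some agents. For any such agent $u$, the pair $(u,L_P(u))$ blocks $M$ with the empty set, a contradiction.
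\end{proof}

\begin{lemma}\label{lem:park}
If there is a winner at a normal profile $P$, then there is a bad normal profile with fewer active agents than $P$.
\end{lemma}

The idea is as follows. The winner $a$ asks for the spare hospital of a bystander $x$, who keeps it out. Since $a$ remains a winner, a larger agent $b$ must lose. We send $b$ to a hospital where it displaces \emph{two} bystanders, and we send these to the first and second choices of $x$. Then $x$ is sometimes unmatched, so it cannot be allowed to secure its second choice by listing that hospital alone. But this report frees $x$'s first choice for $a$. Hence $b$ must still lose when $a$ is parked. Fig.~\ref{fig:steps} lists the changes.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{ccll}
\toprule
Profile & Agent & New list & Event of positive probability\\
\midrule
$P^1$ & $a$ & $p$, then its list in $P$ & $M(b)\notin W$\\
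$P^2$ & $b$ & $W$, then $g$ & $M(b)=g$\\
$P^3$ & $y$ & $g\succ p$ & $M(b)=g$\\
$P^4$ & $z$ & $g\succ p'$ & $M(x)\ne p$\\
$P^5$ & $x$ & $p\succ p'$ & $M(x)=\bot$\\
$P^6$ & $x$ & $p'$ & $M(b)=g$\\
$P^7$ & $z$ & $g$ & $M(b)=g$\\
$P^8$ & $y$ & $g$ & $M(b)=g$\\
$P^9$ & $b$ & its list in $P$ & $M(b)\notin W$\\
\bottomrule
\end{tabular}
\caption{The profiles in the proof of Lemma~\ref{lem:park}. Starting from $P$, each is obtained from the previous one by changing one list.}
\label{fig:steps}
\end{figure}

\begin{proof}[Proof of Lemma~\ref{lem:park}]
Let $a$ be a winner, let $t=s(a)$, and write $L=L_P$. Agent $a$ is active, and $t\ne s_1$ by Lemma~\ref{lem:compare}. Let $x=x_t$, and let $p$ be the spare that $x$ lists. At most $n-1$ agents are parked, so some spare $p'$ of capacity $t$ is listed by nobody. We write $\Pr_i$ for $\Pr_{P^i}$.

\smallskip
\noindent\emph{Step 1: a larger agent loses.}
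In $P^1$, agent $a$ puts $p$ at the head of its list. In the largest-first algorithm we may let $x$ propose first in its round. Then $p$ rejects $a$ at once, and the rest of the run is as before. Hence $L_{P^1}=L$. Let $U$ be the set of hospitals that $a$ prefers to $L(a)$ in $P$. By~\eqref{eq:sp} with true profile $P^1$,
\[
\Pr\nolimits_1[M(a)\in U\cup\{p\}]\ \ge\ \Pr\nolimits_P[M(a)\in U]\ >\ 0 .
\]
So $a$ is a winner at $P^1$. By Lemma~\ref{lem:compare}, there is an agent $b$ of some size $c>t$ that is worse off than in $L$ in some outcome at $P^1$. Bystanders other than $x$, and agents parked in $P$, still get their first choices at $P^1$. So $b$ is active in $P$. Let $W$ be the prefix of $b$'s list ending at $L(b)$. Then
\[
\Pr\nolimits_1[M(b)\notin W]>0 .
\]
Put $g=g_{c,t}$, $y=y_{c,t}$ and $z=z_{c,t}$.

\smallskip
\noindent\emph{Step 2: the loser displaces two bystanders.}
In $P^2$, agent $b$ lists $W$ followed by $g$. By~\eqref{eq:prefix}, $\Pr_2[M(b)\notin W]>0$. If $b$ listed only $g$ instead, it would get $g$ with probability one, by Lemma~\ref{lem:force} applied to the hospital $g$, the set $\{y,z\}$ and the unlisted hospital $p'$. So~\eqref{eq:sp} gives $\Pr_2[M(b)\in W\cup\{g\}]=1$. Hence $\Pr_2[M(b)=g]>0$.

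In each of $P^2,\dots,P^8$, hospital $g$ is listed exactly by $b$, $y$ and $z$, and it is the first choice of $y$ and $z$. Neither of them fits next to $b$, and both fit if $b$ is absent. So in every outcome at these profiles,
\begin{equation}\label{eq:event}
M(b)=g\iff M(y)\ne g\iff M(z)\ne g .
\end{equation}
Call this event $E$. By~\eqref{eq:prefix} and~\eqref{eq:event}, its probability is unchanged when $y$ or $z$ alters its list after $g$.

\smallskip
\noindent\emph{Step 3: both choices of $x$ are taken.}
In $P^3$, agent $y$ lists $g\succ p$. In $P^4$, agent $z$ lists $g\succ p'$. By Step~2, $\Pr_4[E]>0$.

From now on $p$ is listed only by agents among $y\succ_p x\succ_p a$, and $p'$ only by agents among $z\succ_{p'}x$. These agents have size $t$, and both hospitals have capacity $t$. So if one of these agents prefers $p$ or $p'$ to its assignment in an outcome, that hospital must hold an agent that it ranks higher.

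At $P^4$, the event $E$ therefore forces $M(y)=p$. Thus $\Pr_4[M(x)\ne p]>0$. In $P^5$, agent $x$ lists $p\succ p'$, and $\Pr_5[M(x)\ne p]>0$ by~\eqref{eq:prefix}. In an outcome at $P^5$ with $M(x)\ne p$, hospital $p$ holds $y$. Then $z$ is not at $g$ by~\eqref{eq:event}, so $z$ is at $p'$, and $x$ is unmatched. Consequently
\[
\Pr\nolimits_5[M(x)\in\{p,p'\}]<1 .
\]

\smallskip
\noindent\emph{Step 4: $x$ makes way for $a$.}
In $P^6$, agent $x$ lists only $p'$. By~\eqref{eq:sp} with true profile $P^5$ and the prefix $\{p,p'\}$, we have $\Pr_6[M(x)=p']<1$. When $x$ is not at $p'$, that hospital holds $z$, and so $E$ occurs. Hence $\Pr_6[E]>0$.

\smallskip
\noindent\emph{Step 5: the other lists are restored.}
In $P^7$ and $P^8$, first $z$ and then $y$ return to listing only $g$. By Step~2, $\Pr_8[E]>0$. Since $g\notin W$, this gives $\Pr_8[M(b)\notin W]>0$. In $P^9$, agent $b$ returns to its list in $P$. By~\eqref{eq:prefix},
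\[
\Pr\nolimits_9[M(b)\notin W]>0 .
\]

The profile $P^9$ differs from $P$ only in that $a$ has $p$ at the head of its list and $x$ lists $p'$ instead of $p$. So it is normal, with $a$ now parked. Both $a$ and $x$ are smaller than $b$, so $L_{P^9}(b)=L(b)\in W$ by Proposition~\ref{prop:basic}(a). Therefore $P^9$ is bad.
\end{proof}

Suppose that a bad normal profile exists. Choose one with the fewest active agents and, subject to that, with minimum total list length. Lemma~\ref{lem:winner} provides a winner, and Lemma~\ref{lem:park} contradicts the choice. So no normal profile is bad. Since $P^+$ is normal for every profile $P$ of $G$, this establishes Theorem~\ref{thm:unique}. Together with Proposition~\ref{prop:basic}(d), it also gives Corollary~\ref{cor:separable}.

\section{Lower bounds for strategy-proof occupancy-stable rules}\label{sec:lower}

Let $T$ be a minimal cover of $c\in S$, with members $t_1\ge\dots\ge t_\ell$. Note that $\ell\ge2$. We use the instance $I(c,T)$ of Fig.~\ref{fig:tight}.

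\begin{figure}[ht]
\begin{align*}
(c)\ \ b&:\ h\succ h' & (t_i)\ \ u_i&:\ h\qquad(1\le i\le\ell)\\
[s(T)]\ \ h&:\ u_1\succ\dots\succ u_\ell\succ b & [c]\ \ h'&:\ b
\end{align*}
\caption{The instance $I(c,T)$. Sizes are in parentheses and capacities in brackets.}
\label{fig:tight}
\end{figure}

The largest-first algorithm places $b$ at $h$. The remaining capacity $s(T)-c$ is less than $t_\ell$, so no other agent is matched and the output has size $c$. Let $N$ place every $u_i$ at $h$ and $b$ at $h'$. Only $b$ misses its first choice, and $h$ is full of agents that it prefers to $b$. So $N$ is stable, and hence occupancy-stable. Its size is $c+s(T)$.

\begin{lemma}\label{lem:lower}
For $k\ge2$, no strategy-proof occupancy-stable rule for $S$ has a guarantee below $\rho(S)$.
\end{lemma}

\begin{proof}
Choose $c$ and $T$ attaining $\rho(S)$. Take $r$ disjoint copies of $I(c,T)$ and pad their union. The total size $\beta$ of the bystanders depends only on $S$. By Theorem~\ref{thm:unique}, every outcome has size $rc+\beta$. Using $N$ in every copy and giving each bystander its only choice yields an occupancy-stable matching of size $r(c+s(T))+\beta$. The ratio of the two sizes tends to $\rho(S)$ as $r\to\infty$.
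\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} establish Theorem~\ref{thm:ratio}.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Choose $c$ and $T$ attaining $\rho(S)$. By Proposition~\ref{prop:values}, $s(T)>c$. Add to $I(c,T)$ a hospital $p$ of capacity $t_1$ that nobody lists, and change the ranking of all three hospitals to $b\succ u_1\succ\dots\succ u_\ell$.

The matching $N$ remains occupancy-stable. The only candidate pair is $(b,h)$. Since $h$ is full, this pair can block only with a set of total size exactly $c$. But $N(h)$ has total size greater than $c$, and each of its proper subsets has total size less than $c$.

Lemma~\ref{lem:force} applies with $y=u_1$ and $z=u_2$, so $b$ is away from $h$ with probability at most $2\varepsilon$. An outcome with $b$ at $h$ has size $c$, and every outcome has size at most $s(N)=\rho(S)\,c$. Therefore
\[
\mathbb{E}[s(M)]\ \le\ c+2\varepsilon\,(\rho(S)-1)\,c ,
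\]
which gives the bound. For $S=\{t,t+1\}$ we have $c=t+1$ and $T=\{t,t\}$, so there are three agents.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
For (i), pad any instance $I(c,T)$. Each connected component has master lists on both sides, and hence so does the whole instance. By Theorem~\ref{thm:unique}, the only outcome places $b$ at $h$ and leaves $u_1$ unmatched. It is not stable, since $h$ prefers $u_1$ and can admit it by dropping $b$.

For (ii), take $c>t$ in $S$. Let $\lfloor c/t\rfloor+1$ agents of size $t$ list a single hospital of capacity $c$, and pad this instance. By Theorem~\ref{thm:unique}, the lowest-ranked of these agents is unmatched with probability one. The padding does not depend on how the sizes in $S$ are distributed among the original agents. So if this agent declares size $c$, we again have a padded instance, and the same theorem shows that the agent is matched with probability one.
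\end{proof}

\medskip
\noindent\textbf{Discussion:}
We close with the role of the hypotheses. Theorem~\ref{thm:unique} fails without bystanders, however many hospitals are added. To see this, take any market with two agents of different sizes. Discard the pairs in which the agent does not fit on its own. Give a hospital two seats if both agents fit together, and one seat otherwise. The Gale--Shapley algorithm on this HR instance is strategy-proof, and its output is stable in the HRS sense. It differs from the largest-first algorithm when both agents compete for a one-seat hospital that prefers the smaller one.

The lower bound of Theorem~\ref{thm:ratio} is not caused by strategy-proofness alone. For $S=\{t,t+1\}$, let the agents, in a fixed order of non-decreasing size, each take their best hospital that still has room. This rule is strategy-proof. Let $M$ be its output, let $N$ be any matching, and let $Y_h$ consist of the agents of $N(h)$ that $M$ leaves unmatched. If $Y_h\ne\emptyset$, its first agent $u$ found no room at $h$, which then held only agents of size at most $s(u)$. So
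\[
(|M(h)|+1)\,s(u)\ >\ q(h)\ \ge\ |Y_h|\,s(u).
\]
Thus $|Y_h|\le|M(h)|$ and $s(Y_h)\le(1+1/t)\,s(M(h))$. The rule therefore has guarantee $2+1/t$, which is below $\rho(S)$ for $t\ge3$.

Our lower bounds concern incentives, and they do not apply to polynomial-time algorithms that may be manipulated. Among strategy-proof rules, one restricted case is not settled here: the best guarantee when the sizes form a divisibility chain and the rule need only handle markets in which all hospitals share one ranking.

\end{document}
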